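# Stability in Gradients and the $1/\sqrt n$ Barrier under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Li, Yi and Liu showed that an accurate optimizer which is $\beta$-uniformly stable in gradients has excess risk $\tilde O(\beta^2+1/n^2)$ on smooth, low-noise Polyak–Łojasiewicz (PL) problems. We determine the best exponent of $n$ that $\beta$ can have. For every $\eta>0$ we construct losses, with constants independent of $n$, for which every empirical and population risk is PL, yet every randomized algorithm with $\beta^2\le n^{-1-\eta}$ has excess risk above $n^{-\eta}$ on some low-noise distribution. On the same losses, every empirical risk minimizer is $O(1/n)$-stable in the classical sense and has low-noise excess risk $O(1/n^2)$. With matching upper bounds, this shows that the best dimension-free rate certified by stability in gradients has exponent $1$, and that the best rate in logarithmic dimension is $\tilde\Theta(n^{-3/2})$.

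## 1 Introduction

Uniform stability bounds the generalization error of an algorithm by its sensitivity to one training example [1]. Klochkov and Zhivotovskiy [2] used stability of loss values to prove high probability excess risk bounds of order $\tilde O(1/n)$. Zhu et al. [3] went further by using stability of gradients [4, 5]. For smooth Lipschitz losses with a PL population risk, their Theorem 3 states that, with high probability,

$$
\mathbb E_A F(A(S))-F^*=\tilde O\Big(\mathbb E_A\|\nabla F_S(A(S))\|^2+\frac{F^*}{n}+\frac1{n^2}+\beta^2\Big).\tag{1}
$$

The stability parameter enters squared. Under the low-noise condition $F^*\le 1/n$, an accurate optimizer with $\beta=O(1/n)$ therefore has the dimension-free rate $\tilde O(1/n^2)$.

Such an optimizer exists if every empirical risk is PL and has a unique minimizer. However, a main reason to study the PL condition is that it allows a continuum of minimizers. Charles and Papailiopoulos [6] posed the open problem of selecting among them compatibly across neighboring samples. For (1), an approximate and randomized selection would be enough. This leads to the question:

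*If every empirical risk satisfies the PL condition, is there always an accurate algorithm that is $\tilde O(1/n)$-stable in gradients?*

We show that the answer is no. The threshold is $\beta\approx n^{-1/2}$, which exactly cancels the gain from squaring $\beta$.

The idea is to build a PL function whose solution set is a snowflake down to a very fine scale. Its coordinates include

$$(e^{ia},\ \lambda e^{iKa},\ \lambda^2e^{iK^2a},\dots),\qquad \lambda\ll1\ll\lambda K.$$

Moving along this set is more expensive than jumping, so a very stable algorithm must keep the parameter $a$ essentially fixed. The data force $a$ to change, by a winding argument in low dimension and by isoperimetry in high dimension.

Our contributions are as follows; see also Table 1.

- We prove lower bounds on stability in gradients for all algorithms, under the hypotheses of [3]. We match their exponents in arbitrary dimension and in logarithmic dimension.
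- We show that no tie-breaking rule makes empirical risk minimization (ERM) $o(n^{-1/2})$-stable in gradients, which answers the selection problem of [6] negatively. We also derive consequences for projected gradient descent (PGD) and stochastic gradient descent (SGD).

**Table 1.** Stability in gradients when every risk is PL. Accuracy refers to distributions with $F^*\le1/n$, and $\eta>0$ is an arbitrarily small constant.

| Reference | Algorithm | Dimension | $\beta^2$ |
|---|---|---|---|
| [3, 6] | ERM, if minimizers are unique | any | $O(n^{-2})$ |
| Theorem 1 | any with excess risk at most $n^{-\eta}$ | $\mathrm{poly}(n)$ | $>n^{-1-\eta}$ |
| Theorem 3 | one with excess risk $\tilde O(n^{-2})$ | any | $\tilde O(n^{-1})$ |
| Theorem 2 | any with expected excess risk $o(n^{-3/2})$ | $O(\log n)$ | $\Omega(n^{-3/2})$ |
| Theorem 3 | one with excess risk $\tilde O(n^{-2})$ | $O(\log n)$ | $\tilde O(n^{-3/2})$ |
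| Theorem 4 | best randomized ERM | $O(\log n)$ | $\tilde\Theta(n^{-1})$ |
| Theorem 4 | any deterministic ERM | $O(\log n)$ | $\Omega(n^{-\eta})$ |

**Notations.** For a distribution $\rho$ on $\mathcal Z$, let $F_\rho(w)=\mathbb E_{z\sim\rho}f(w;z)$, with minimum $F_\rho^*$ and solution set $\mathcal M_\rho$. We drop $\rho$ when it is clear. The subscript $S$ refers to the empirical distribution of $S\in\mathcal Z^n$, and the subscript $z$ to a point mass. Neighboring samples differ in one entry. Norms are Euclidean or operator norms, and $d_H$ is the Hausdorff distance. The notation $\tilde O$ hides powers of $\log n$. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

## 2 Related Work

Stability in gradients was introduced by Lei [4] and developed by Fan and Lei [5]. The strongest version of (1) known to us is due to Nguyen-Cung and Nguyen [7], who remove the logarithms of $n$. They also obtain $O(1/n^2)$ bounds for smooth ERM under empirical PL conditions without assuming that the selected minimizer is stable. Our results show that such an assumption cannot be met in general.

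The lower bounds in [7, 8] exhibit a particular stable algorithm with a large generalization gap. Ours hold for every algorithm and concern the stability parameter itself. Charles and Papailiopoulos [6] give an example with several local minima on which gradient descent is unstable. Chakraborty, Luo and Barber [9] study minimax estimation under stability constraints. We know of no earlier lower bound that excludes $O(1/n)$ stability for all algorithms when every risk is PL.

The solution set of a smooth PL function on $\mathbb R^d$ is a contractible manifold, and it is a single point if it is compact [10]. We show that it can nevertheless be very distorted metrically at a fixed condition number.

Several ideas in our proofs come from elsewhere. The multiscale embedding follows Assouad [11]. The PL proof is modeled on shadowing for expanding maps [12]. The link between reproducible outputs and isoperimetry is due to Hopkins et al. [13]. The upper bounds combine median-of-means estimation [14], the random rounding of [15], and soft inlier weights in the style of [16].

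## 3 Stability and Accuracy

We first fix the class of problems. It satisfies the smoothness, Lipschitz, population PL and empirical PL hypotheses of [3] simultaneously.

**Definition 1.** Let $0<\mu\le\gamma$. A *$(\mu,\gamma,M)$-PL problem* consists of a loss $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$, with $f(0;\cdot)$ bounded, and a closed convex set $\mathcal W\ni0$ such that:

- each $\nabla f(\cdot;z)$ is $\gamma$-Lipschitz on $\mathbb R^d$;
- for every distribution $\rho$ and every $w\in\mathbb R^d$, we have $F_\rho(w)-F_\rho^*\le\|\nabla F_\rho(w)\|^2/(2\mu)$;
- $\mathcal W$ contains every $\mathcal M_\rho$, and $\|\nabla f(w;z)\|\le M$ on $\mathcal W\times\mathcal Z$.

An algorithm is a measurable function of the sample and an independent random seed, with values in $\mathcal W$. It may know $f$ and use unlimited computation.

**Definition 2 (Uniform stability in gradients [3, 4]).** The stability $\beta(A)$ is the least $\beta$ such that, for all neighboring $S,S'$ run with the same seed,
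$$\sup_z\mathbb E_A\|\nabla f(A(S);z)-\nabla f(A(S');z)\|^2\le\beta^2 .$$

Our lower bounds apply to both the left side and the first term of (1). We therefore measure accuracy by
$$\mathrm{err}=\min\big\{F(A(S))-F^*,\ \|\nabla F_S(A(S))\|^2\big\},\qquad S\sim\rho^n .$$

### 3.1 Lower Bounds for Stability in Gradients

**Theorem 1 (The $1/\sqrt n$ barrier).** Fix $\eta\in(0,1/2)$ and $\alpha\ge1$. There are constants $\mu,\gamma,M,n_0$, depending only on $\eta$ and $\alpha$, such that the following holds. For every $n\ge n_0$ there is a $(\mu,\gamma,M)$-PL problem in dimension $d\le n^{C\alpha}$ on which every algorithm with
$$\beta(A)^2\le n^{-1-\eta}$$
satisfies
$$\Pr\big(\mathrm{err}>n^{-\eta}\big)\ge 9/10$$
for some distribution with $F^*\le n^{-\alpha}$.

**Remark 1.** Whatever the algorithm, the right side of (1) is at least of order $n^{-1-\eta}$, with constant probability, on some low-noise distribution. Reducing the noise to any fixed inverse power of $n$ does not help. Moreover, an algorithm slightly more stable than $n^{-1/2}$ loses almost the entire learning rate.

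In logarithmic dimension there is still a barrier, with absolute constants.

**Theorem 2 (Low dimension).** There are absolute constants $\mu,\gamma,M,c$ such that, for every $n\ge2$, some $(\mu,\gamma,M)$-PL problem in dimension $O(\log n)$ satisfies
$$\beta(A)^2+\sup_{\rho:\,F^*_\rho\le\sigma^2}\mathbb E[\mathrm{err}]\ \ge\ \frac{c\,\sigma}{n}$$
for every algorithm $A$ and every $\sigma\in[1/n,1]$.

**Remark 2.** At $\sigma^2=1/n$ the bound is $cn^{-3/2}$. Here $n\gg d$, which is the regime where uniform convergence already gives $\tilde O(1/n^2)$ rates [17]. Since $\mathrm{err}\le M^2$, the theorem also applies to guarantees that hold with probability $1-n^{-2}$.

The problems behind both theorems are easy to learn.

**Proposition 1.** On the problems of Theorems 1 and 2, every ERM, with arbitrary tie-breaking, satisfies
$$\sup_z|f(A(S);z)-f(A(S');z)|\le\frac5n,\qquad \mathbb E\,F(A(S))-F^*=\frac{F^*}{n}$$
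for all neighboring $S,S'$ and all distributions.

**Remark 3.** Stability in gradients can thus be much harder to attain than classical uniform stability.

The restriction to $\mathcal W$ is not the cause. Suppose an algorithm with values in $\mathbb R^d$ satisfies $\mathbb E_A\|A(S)-A(S')\|^2\le\beta^2$ for neighboring samples. Its projection onto $\mathcal W$ has stability at most $\gamma\beta$. By Lemma 1, the projection increases $\mathrm{err}$ by a factor of at most $(\gamma/\mu)^2$. Hence the lower bounds also hold, up to constants, for unconstrained argument stability.

### 3.2 Matching Upper Bounds

**Theorem 3.** Consider any $(\mu,\gamma,M)$-PL problem, and let $\lesssim$ hide constants depending only on $\mu,\gamma,M$. For $n\gtrsim1$ and $\sigma\in[1/n,1]$ there is an algorithm with
$$\beta(A)^2\lesssim\frac{\min\{1,d\sigma\}\log^2n}{n}$$
such that, whenever $F^*\le\sigma^2$,
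$$\mathbb E F(A(S))-F^*\lesssim\frac{\sigma^2\log n}{n},\qquad \mathbb E\|\nabla F_S(A(S))\|^2\lesssim\beta(A)^2+\frac{\sigma^2\log n}n .$$
The excess risk bound also holds with probability at least $1-n^{-3}$.

**Remark 4.** Take $\sigma^2=1/n$. The expected right side of (1) can then always be made $\tilde O(1/n)$, and $\tilde O(n^{-3/2})$ when $d=O(\log n)$. So the exponents in Theorems 1 and 2 are optimal. The algorithm uses $\sigma$, and its low-dimensional version is not computationally efficient.

## 4 Application

We now turn to the three algorithms studied in [3].

### 4.1 Empirical Risk Minimizer

**Theorem 4.** For every $\eta>0$ and $n\ge2$ there is a PL problem in dimension $O(\log n)$, with constants depending only on $\eta$, on which
$$
\beta(A)^2+\sup_S\mathbb E_A\|\nabla F_S(A(S))\|^2\ \ge\
\begin{cases}c_\eta\, n^{-\eta}&\text{for every deterministic }A,\\ c_\eta\, n^{-1}&\text{for every randomized }A.\end{cases}
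$$
Conversely, every PL problem has a randomized exact ERM with $\beta(A)^2\lesssim d/n$.

**Remark 5.** Assumption 1 of [6] asks that the minimizer selected for $S$ be the projection onto $\mathcal M_S$ of the one selected for a neighbor $S'$. Their open problem is to design such a rule. By Lemma 1, the rule would have $\beta\le2\gamma M/(\mu n)$, so Theorem 4 excludes it. The theorem also excludes every relaxation that moves the selected minimizer by $o(n^{-1/2})$ in root mean square.

The proof of [3, Lemma 1] uses uniqueness of the minimizer, which is not among its stated hypotheses. Without uniqueness, no choice of minimizers makes that lemma true.

### 4.2 Projected Gradient Descent

**Corollary 1.** On the problem of Theorem 4, PGD started at $0$ with step size $1/\gamma$ has $\beta^2\ge c_\eta n^{-\eta}/2$ after any number $t\ge C_\eta\log n$ of steps.

**Remark 6.** The estimate $\beta^2=O(n^{-2})$ in [3, Lemma 2] therefore needs a hypothesis beyond the PL condition. This concerns the stability estimate only. It does not contradict fast risk bounds proved by other means, such as those in [7].

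### 4.3 Stochastic Gradient Descent

**Corollary 2.** On the problem of Theorem 2, suppose that SGD has expected excess risk $o(n^{-3/2})$ uniformly over distributions with $F^*\le1/n$. Then $\beta^2=\Omega(n^{-3/2})$, whatever the step sizes, batch sizes, averaging scheme and number of passes.

**Remark 7.** This is a special case of Theorem 2. It shows that, at $n^2$ iterations, Lemma 3 and Theorem 6 of [3] cannot both hold under their stated hypotheses.

## 5 Conclusion

Under the PL condition, the optimal dimension-free exponent of stability in gradients is $1/2$. Inequality (1) can therefore guarantee a $1/n^2$ rate only under further structure, such as unique minimizers.

Our losses depend on $n$, although their constants do not. In Theorem 1 the condition number is $\exp(O(\alpha/\eta))$, and we have not determined the best dependence on it. We have also not determined the optimal stability in dimensions between logarithmic and polynomial.

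## A Additional Definitions and Lemmata

We use four standard results. Nearest points are always chosen measurably.

**Lemma 1 (see [18]).** Let $G$ be $\gamma$-smooth and $\mu$-PL on $\mathbb R^d$. Then $G$ attains its minimum. With $r=\mathrm{dist}(w,\arg\min G)$,
$$\tfrac\mu2r^2\le G(w)-G^*\le\tfrac\gamma2r^2,\qquad \mu^2r^2\le\|\nabla G(w)\|^2\le2\gamma(G(w)-G^*).$$

**Lemma 2 (Efron–Stein).** Let $S'$ be an independent copy of $S\sim\rho^n$, and let $S^{(i)}$ be $S$ with its $i$-th entry resampled. For square-integrable vector-valued $g$,
$$\mathbb E\|g(S)-g(S')\|^2\le\sum_i\mathbb E\|g(S)-g(S^{(i)})\|^2.$$

**Lemma 3 (Brunn–Minkowski).** Nonempty compact sets $X,Y\subset\mathbb R^m$ satisfy $\mathrm{vol}(X+Y)^{1/m}\ge\mathrm{vol}(X)^{1/m}+\mathrm{vol}(Y)^{1/m}$.

**Lemma 4 ([14]).** Let $\delta\le1/2$. From $k\ge C\log(1/\delta)$ independent copies of a random vector $X$, the geometric median of block means gives an estimate $\hat X$ with
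$$\|\hat X-\mathbb EX\|^2\le C\,\mathbb E\|X\|^2\log(1/\delta)/k$$
with probability at least $1-\delta$.

Let $\mathbb T=\mathbb R^m/2\pi\mathbb Z^m$. For $a$ in $\mathbb R^m$ or $\mathbb T$, write $|a|$ for its Euclidean distance to $2\pi\mathbb Z^m$, and put $[a]=\min\{|a|,1\}$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$.

## B Proofs of Section 3

### B.1 A PL Function with a Snowflake of Minimizers

All constants in this subsection are independent of $m$.

**Lemma 5.** For every $m$ there are $N\le Cm^7$ and $\omega_1,\dots,\omega_N\in\mathbb Z^m$ such that $\Phi(a)=N^{-1/2}(e^{i\langle\omega_l,a\rangle})_{l\le N}$ satisfies
$$\|D^k\Phi\|\le C\quad(k=1,2,3),\qquad\|\Phi(a)-\Phi(a')\|\ge c\,[a-a'].$$
For $m=1$ we may, and do, take $\Phi(a)=e^{ia}$.

*Proof.* Draw all coordinates of all $\omega_l$ independently from $\{-1,0,1\}$, with probabilities $\frac14,\frac12,\frac14$, and take $N=Cm^7$. By Hoeffding's inequality, with probability at least $0.9$, the average over $l$ of every monomial of degree 2 or 6 in $\omega_l$ is within $m^{-3}/4$ of its mean. Since $\|h\|_1\le\sqrt m\|h\|$, this gives
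$$\frac1N\sum_l\langle\omega_l,h\rangle^2\ge\frac{\|h\|^2}4,\qquad\frac1N\sum_l\langle\omega_l,h\rangle^6\le C\|h\|^6 .$$
Hölder's inequality gives the derivative bounds.

Next, $\frac12\|\Phi(a'+a)-\Phi(a')\|^2=g(a)$, where $g(a)=\frac1N\sum_l(1-\cos\langle\omega_l,a\rangle)$. The moment bounds give $g(a)\ge|a|^2/8-C|a|^4$. This is enough when $|a|\le c_1$, for a small absolute $c_1$.

For $|a|\ge c_1/2$,
$$\mathbb Eg(a)=1-\prod_i\cos^2(a_i/2)\ge1-e^{-|a|^2/4}\ge c.$$
The function $g$ is $\sqrt m$-Lipschitz. Apply Hoeffding's inequality on a net of $\mathbb T$ with mesh $c/\sqrt m$ and size $(Cm)^m$. With probability at least $0.9$, it gives $g\ge c$ on $\{|a|\ge c_1\}$. ∎

In particular $\|D\Phi(a)h\|\ge c\|h\|$. Also $\|\Phi\|\equiv1$, and translating $a$ acts on $\Phi(a)$ by an orthogonal map.

**Lemma 6.** There is an absolute $\varrho\in(0,1/2)$ with the following properties. On the tube $\mathcal U=\{x:\mathrm{dist}(x,\Phi(\mathbb T))<\varrho\}$, the minimizer $a=\Pi(x)\in\mathbb T$ of $\|x-\Phi(a)\|$ is unique and smooth in $x$, with $\|D\Pi\|,\|D^2\Pi\|\le C$. For $x\in\mathcal U$, let $P$ be the orthogonal projection onto the range of $D\Phi(\Pi(x))$, and let $P^\perp=I-P$. Then:

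(i) For every $\tau$, the vector $D\Pi(x)^\top\tau$ lies in the range of $P$ and has norm at least $c\|\tau\|$.

(ii) Let $\nu$ be a nonnegative measure on $\mathbb T$ of mass at most 1. Put $y=\int\Phi\,d\nu$, $J=\int D\Phi\,d\nu$ and $e=x-y$. Then
$$\|e\|\le C\big(\|P^\perp e\|+\|J^\top e\|\big).$$

*Proof.* If $\|x-\Phi(a_0)\|<\varrho$, every minimizer lies within $C\varrho$ of $a_0$. On that ball, the Hessian of $\frac12\|x-\Phi(a)\|^2$ is
$$B=D\Phi^\top D\Phi-\langle x-\Phi(a),D^2\Phi\rangle.$$
For small $\varrho$ its eigenvalues lie in $[c,C]$, so the minimizer is unique. The implicit function theorem gives $D\Pi=B^{-1}D\Phi^\top$, which proves (i). Differentiating once more bounds $D^2\Pi$.

For (ii), let $a=\Pi(x)$ and
$$\delta=1-\langle y,\Phi(a)\rangle=1-\nu(\mathbb T)+\tfrac12\int\|\Phi(b)-\Phi(a)\|^2d\nu(b).$$
Since $\|\Phi\|\equiv1$, we have $P\Phi(a)=0$. If $\delta\ge2\varrho$, then
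$$\|P^\perp e\|\ge\langle e,\Phi(a)\rangle\ge\delta-\varrho\ge\varrho,$$
while $\|e\|\le3$. So (ii) holds in this case.

Suppose $\delta<2\varrho$. Lemma 5 gives $\|D\Phi(b)-D\Phi(a)\|\le C\|\Phi(b)-\Phi(a)\|$, and hence $\|J-D\Phi(a)\|\le C\sqrt\delta$. Therefore
$$\|Pe\|\le C\|D\Phi(a)^\top e\|\le C\|J^\top e\|+C\sqrt\varrho\,\|e\|.$$
These constants do not depend on $\varrho$. For small $\varrho$ the last term is at most $\|e\|/2$, and (ii) follows. ∎

**The link function.** Fix a bounded smooth radial map $q$ that is the identity on the ball of radius 3, with $\|Dq\|\le1$ and $\|D^2q\|\le C$. For $\|y\|\le1$ put
$$\ell(x,y)=\tfrac12\|x\|^2-\langle q(x),y\rangle+\tfrac12\|y\|^2 .$$
This equals $\frac12\|x-y\|^2$ when $\|x\|\le3$. Its second derivatives and $\nabla_y\ell=y-q(x)$ are bounded.

We have $\|q(x)\|\le\|x\|$ and $q(y)=y$. Also $\|x\|-1\ge(\|x\|+1)/2$ when $\|x\|\ge3$. These facts give
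$$
\begin{gathered}
\tfrac12(\|x\|-\|y\|)^2\le\ell(x,y)\le2\|x-y\|^2,\\
\|\nabla_x\ell\|\ge\tfrac12\|x-y\|,\qquad\|\nabla_y\ell\|\le\|x-y\|.
\end{gathered}\tag{2}
$$
In particular, $\ell\ge0$, with equality exactly when $x=y$.

**The chain.** Let $\chi(x)\in[0,1]$ be a smooth function of $\mathrm{dist}(x,\Phi(\mathbb T))^2$. Choose it equal to 1 at distance at most $\varrho/4$, and equal to 0 at distance at least $\varrho/2$. On $\mathcal U$ its gradient is parallel to $x-\Phi(\Pi(x))$, so $P\nabla\chi(x)=0$.

Let $\lambda\le1/2$ be a small absolute constant with $1/\lambda$ an integer. For integers $j,T\ge1$, set $K=\lambda^{-2j}$ and
$$\psi(x)=\chi(x)\,\Phi(K\Pi(x)),$$
extended by zero outside $\mathcal U$. This is well defined because $K$ is an integer. It satisfies $\|D\psi\|\le CK$ and $\|D^2\psi\|\le CK^2$.

The variables are $u\in\mathbb R^m$ and $v=(v_0,\dots,v_T)$, with $v_k\in\mathbb C^N$. Write $x_k=\lambda^{-k}v_k$. For a probability measure $\nu$ on $\mathbb T$, define
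$$
H_\nu(u,v)=\sum_{k=0}^T\lambda^{2k}\ell(x_k,y_k),\qquad y_0=\int\Phi(2u+\theta)\,d\nu(\theta),\qquad y_k=\psi(x_{k-1})\ \ (k\ge1).
$$
For each $u$, exactly one $v$ has $H_\nu(u,v)=0$, and it satisfies $\|v\|\le2$.

**Lemma 7.** For all $m,j,T,\nu$, the function $H_\nu$ is $CK^2$-smooth and satisfies $H_\nu\le C\|\nabla H_\nu\|^2$.

*Proof.* Each summand has Hessian norm at most $CK^2$ in the variables $(u,v)$. Each block of variables appears in at most two summands. This proves smoothness.

Put $e_k=x_k-y_k$ and $\bar e_k=q(x_k)-y_k$, so that $\|\bar e_k\|\le\|e_k\|$. We can write $y_k=\int\Phi\,d\nu_k$. Here $\nu_0$ is the law of $2u+\theta$, and for $k\ge1$ the measure $\nu_k$ has mass $\chi(x_{k-1})$ at the point $K\Pi(x_{k-1})$. Define
$$\tau_k=\Big(\int D\Phi\,d\nu_k\Big)^{\!\top}\bar e_k,$$
and let all quantities with index $T+1$ be zero. Differentiation gives $\nabla_uH_\nu=-2\tau_0$ and $\nabla_{v_k}H_\nu=\lambda^kg_k$, where
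$$g_k=\nabla_x\ell(x_k,y_k)-\lambda^2D\psi(x_k)^\top\bar e_{k+1}.$$

We claim that
$$
\|e_k\|\le C\big(\|g_k\|+\lambda^2\|e_{k+1}\|+\|\tau_k\|\big),\qquad\|\tau_{k+1}\|\le\frac{C}{\lambda^2K}\big(\|g_k\|+\|e_k\|\big).\tag{3}
$$
If $x_k\notin\mathcal U$, then $D\psi(x_k)=0$ and $\tau_{k+1}=0$, so (3) follows from (2).

If $x_k\in\mathcal U$, then $\bar e_k=e_k$ and
$$g_k=e_k-\lambda^2\langle\Phi(K\Pi(x_k)),\bar e_{k+1}\rangle\nabla\chi(x_k)-\lambda^2K\,D\Pi(x_k)^\top\tau_{k+1}.$$
Applying $P^\perp$ removes the last term, so $\|P^\perp e_k\|\le\|g_k\|+C\lambda^2\|e_{k+1}\|$. Lemma 6(ii) then gives the first inequality in (3). Applying $P$ removes the middle term, and Lemma 6(i) gives the second.

Let $E^2=\sum_k\lambda^{2k}\|e_k\|^2$. For $k\ge1$, bound $\|\tau_k\|$ in the first inequality of (3) by the second. Multiply by $\lambda^k$ and take $\ell_2$ norms over $k$. Since $\lambda K\ge1$,
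$$E\le C\|\nabla H_\nu\|+C\Big(\lambda+\frac1{\lambda K}\Big)E .$$
Here $C$ does not depend on $\lambda$ or $K$, and $1/(\lambda K)\le\lambda$. Fix $\lambda$ so that $2C\lambda\le1/2$. Then $H_\nu\le2E^2\le C\|\nabla H_\nu\|^2$. ∎

When $\nu$ is a point mass at $\theta$, the zeros of $H_\nu$ are given by $v=V(2u+\theta)$, where
$$V(a)=\big(\lambda^k\Phi(K^ka)\big)_{k=0}^T.$$

**Lemma 8.** If $|a-a'|\ge K^{-T}$, then $\|V(a)-V(a')\|^2\ge cK^{-2}[a-a']^{1/j}$.

*Proof.* Let $\delta=|a-a'|$, and let $k\ge0$ be least with $K^k\delta\ge1/K$. Then $k\le T$. If $k=0$, block $0$ contributes at least $cK^{-2}$.

Otherwise $1/K\le K^k\delta<1$, so $|K^k(a-a')|=K^k\delta$. Block $k$ then contributes at least
$$cK^{-2}\lambda^{2k}=cK^{-2}K^{-k/j}\ge cK^{-2}\delta^{1/j}.\qquad∎$$

### B.2 The Learning Problem

Define the unit vector
$$\Theta(u,v)=\frac1{\sqrt2}\Big(\Phi(u),\ \frac{(1,v)}{\sqrt{1+\|v\|^2}}\Big).$$
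Its first two derivatives are bounded by absolute constants.

The parameter is $w=(u,v,\xi)$, where $\xi$ has the dimension of $\Theta$. Examples are pairs $z=(\theta,b)\in\mathbb T\times\{0,1\}$. The problem $\mathcal P(m,j,T)$ is
$$f(w;z)=H_{\delta_\theta}(u,v)+\ell\big(\xi,b\,\Theta(u,v)\big),\qquad\mathcal W=\{\|v\|\le3,\ \|\xi\|\le3\}.$$
Its dimension is $O(m^7T)$. We compare parameters by the pseudometric
$$\Lambda(w,w')=[u-u']+\|v-v'\|.$$

**Lemma 9.** The problem $\mathcal P(m,j,T)$ is a PL problem with $\mu=c$ and $\gamma,M\le CK^2$. For every algorithm and all neighboring $S,S'$,
$$\mathbb E_A\,\Lambda(A(S),A(S'))^2\le C\beta(A)^2.\tag{4}$$

*Proof.* Given $\rho$, let $\nu$ be the law of $\theta$, and put $\bar b=\mathbb Eb$ and $\zeta(z)=(\Phi(\theta),b)$. The function $\ell(x,y)-\frac12\|y\|^2$ is affine in $y$. Also $\|y_0\|$ does not depend on $u$, and $\|\Theta\|=1$. Therefore
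$$F_\rho(w)=H_\nu(u,v)+\ell(\xi,\bar b\,\Theta)+\tfrac12\mathbb E\|\zeta-\mathbb E\zeta\|^2.\tag{5}$$
The first two terms can vanish together, so the last term equals $F_\rho^*$.

By (2), $\|\xi-\bar b\Theta\|\le2\|\nabla_\xi F_\rho\|$. The $(u,v)$-gradient of the second term has norm at most $C\|\xi-\bar b\Theta\|$. Hence $\|\nabla H_\nu\|\le C\|\nabla F_\rho\|$. Lemma 7 and (2) now give the PL inequality. Smoothness follows from Lemma 7 and the derivative bounds for $\ell$ and $\Theta$.

All minimizers have $\|v\|\le2$ and $\|\xi\|\le1$, and there is one for every $u$. So $\mathcal W$ contains all minimizers, and each point of $\mathcal W$ is within distance 7 of $\mathcal M_z$. We may take $M=7\gamma$.

Finally, on $\mathcal W$,
$$\nabla_\xi f(w;(\theta,0))-\nabla_\xi f(w;(\theta,1))=\Theta(u,v),$$
and $\|\Theta(u,v)-\Theta(u',v')\|\ge c\Lambda(w,w')$. This proves (4). ∎

*Proof of Proposition 1.* Both theorems use problems of the form $\mathcal P(m,j,T)$. By (5), every empirical minimizer has $x_k=y_k$ for all $k$ and $\xi=\bar b\Theta$, where $y_0$ and $\bar b$ are empirical means. Hence
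$$f(A(S);z)=\tfrac12\|\bar\zeta_S-\zeta(z)\|^2,\qquad\bar\zeta_S=\frac1n\sum_i\zeta(z_i).$$
The range of $\zeta$ has diameter at most $\sqrt5$, which gives the stability bound. The excess risk is $\frac12\|\bar\zeta_S-\mathbb E\zeta\|^2$, whose mean is $F^*/n$. ∎

### B.3 Proofs of Subsection 3.1

The next lemma is the isoperimetric step. Later, $P_Q(\vartheta)$ will be the probability that an algorithm selects the cell $Q$.

**Lemma 10.** Let $0<h\le1\le R$, with $R^2$ an integer and
$$(1+h/R)^m>3200\,(2m+1)^{R^2}.$$
Let $P_Q:\mathbb T\to[0,1]$ be finitely many $\frac1{80h}$-Lipschitz functions with $\sum_QP_Q\le1$, and let $o_Q\in\mathbb T$. Then, for uniform $\vartheta\in\mathbb T$,
$$\mathbb E\sum_QP_Q(\vartheta)^2\,\mathbf 1\{|\vartheta-o_Q|\le R\}<\frac1{20}.$$

*Proof.* Let $G_Q=\{\vartheta:P_Q(\vartheta)\ge1/40,\ |\vartheta-o_Q|\le R\}$, and let $G_Q^h$ be its closed $h$-neighborhood. On $G_Q^h$ we have $P_Q\ge1/80$. Thus $\sum_Q\Pr(G_Q^h)\le80$.

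Suppose $G_Q$ is nonempty. Let $\tilde G$ be the set of its lifts in a Euclidean ball of radius $R$ around a lift of $o_Q$. Then $\tilde G$ is compact, and its volume is at least that of $G_Q$ and at most that of the ball. By Lemma 3, its $h$-neighborhood has volume at least $(1+h/R)^m\mathrm{vol}(\tilde G)$.

Two lifts of the same point in this neighborhood differ by $2\pi k$, where $k\in\mathbb Z^m$ and $\|k\|_1\le\|k\|^2\le R^2$. So each point has at most $(2m+1)^{R^2}$ lifts there. Consequently
$$\Pr(G_Q^h)\ge(1+h/R)^m(2m+1)^{-R^2}\Pr(G_Q),$$
and $\sum_Q\Pr(G_Q)<1/40$. The sum in the statement is at most 1 everywhere, and at most $1/40$ outside $\bigcup_QG_Q$. ∎

*Proof of Theorem 1.* Use $\mathcal P(m,j,T)$ with
$$m=\lceil n^{\alpha+5}\rceil,\qquad j=\lceil8(\alpha+5)/\eta\rceil,\qquad T=\lceil2\log_Km\rceil.$$
Put $\sigma=n^{-\alpha/2}$ and $\epsilon=n^{-\eta/4}$. Let $C_0\ge1$ be a Lipschitz constant of $\Phi$, and let $s=\sigma/(C_0\sqrt m)$.

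Under $\rho_\vartheta$, let $b=0$ and let $\theta\sim\mathcal N(\vartheta,s^2I)$ modulo $2\pi$. By (5), $F^*_{\rho_\vartheta}\le\sigma^2$.

Suppose that $\beta(A)^2\le n^{-1-\eta}$, and that $\Pr(\mathrm{err}\le n^{-\eta})>1/10$ under every $\rho_\vartheta$. Draw $\vartheta$ uniformly, and then draw independent samples $S,S'\sim\rho_\vartheta^n$. Run $A$ on both with the same seed. Write $u(S),v(S)$ for the components of $A(S)$. All $o(1)$ terms below are uniform in $A$.

*Step 1: the variable $u$ cannot travel far.* Fix a sample $S_0$, and let $u_0=u(S_0)$, which depends only on the seed. Join $S_0$ to $S$ by $n$ replacements, with increments $X_i$ in $u$. By (4),
$$\mathbb E\sum_i[X_i]^2\le Cn^{-\eta}.$$
With probability $1-o(1)$ this sum is less than 1. In that case $|X_i|=[X_i]$ for all $i$, and the Cauchy–Schwarz inequality gives
$$|u(S)-u_0|\le\sqrt n.\tag{6}$$

*Step 2: the two runs nearly agree.* Lemma 2 and (4) give $\mathbb E\|v(S)-v(S')\|^2\le Cn^{-\eta}$. So, with probability $1-o(1)$,
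$$\|v(S)-v(S')\|\le\epsilon.\tag{7}$$

*Step 3: an accurate output is near the snowflake.* The only term of $f$ that depends on $\theta$ is $-\langle q(x_0),\Phi(2u+\theta)\rangle$. Hence
$$\sup_w\|\nabla f(w;(\theta,0))-\nabla f(w;(\vartheta,0))\|\le C|\theta-\vartheta|.$$
We have $\mathbb E|\theta-\vartheta|\le\sigma=o(\epsilon)$. Thus, with probability $1-o(1)$, both $\nabla F$ and $\nabla F_S$ are uniformly within $\epsilon$ of $\nabla f(\cdot;(\vartheta,0))$.

If also $\mathrm{err}\le n^{-\eta}$, then for large $n$ one of these two gradients has norm at most $\epsilon$ at $A(S)$. By Lemma 1, $A(S)$ is then within $C\epsilon$ of a zero of $f(\cdot;(\vartheta,0))$. So there is $\tilde a\in\mathbb T$ with
$$\|v(S)-V(\tilde a)\|\le C\epsilon,\qquad|\tilde a-2u(S)-\vartheta|\le C\epsilon.\tag{8}$$
Statements (6), (7) and (8) hold together with probability at least $1/10-o(1)$.

*Step 4: near agreement becomes exact agreement.* Let $\hat a(S)$ minimize $\|v(S)-V(a)\|$ over $a\in\mathbb T$. It depends only on $S$ and the seed. Under (7) and (8), both $V(\hat a(S))$ and $V(\hat a(S'))$ are within $C\epsilon$ of $V(\tilde a)$.

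Our parameters satisfy $K^{-T}\le m^{-2}$ and $m^{-2/j}\ge cn^{-\eta/4}$, whereas $\epsilon^2=n^{-\eta/2}$. For large $n$, Lemma 8 therefore puts both $\hat a(S)$ and $\hat a(S')$ within $m^{-2}$ of $\tilde a$.

Partition $\mathbb T$ by an independent, uniformly shifted grid of cubes of side $2\pi/m$. The grid separates these two points with probability $O(m^{-1/2})$. For each cube $Q$, let $o_Q$ be its center minus $2u_0$, and put $R=3\sqrt n$. By (6) and (8), for large $n$,
$$\Pr\big(\hat a(S),\hat a(S')\text{ lie in one cube }Q\text{ with }|\vartheta-o_Q|\le R\big)\ge1/20.\tag{9}$$

*Step 5: exact agreement is impossible.* Fix a seed and a grid for which (9) holds conditionally. Let
$$P_Q(\vartheta)=\Pr_{S\sim\rho_\vartheta^n}(\hat a(S)\in Q).$$
By Pinsker's inequality for Gaussians, $P_Q$ is $\sqrt n/(2s)$-Lipschitz. Take $h=s/(40\sqrt n)$. Then
$$\frac{mh}R\ge\frac{c\,\sigma\sqrt m}{n}\ge cn^{3/2},\qquad R^2\log(2m+1)=O(\alpha n\log n).$$
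So Lemma 10 applies for large $n$. The expectation in that lemma is exactly the probability in (9), which is a contradiction. ∎

For Theorems 2 and 4 we take $m=1$ and move the data once around the circle.

**Lemma 11.** In $\mathcal P(1,j,T)$, let $w_0,\dots,w_L=w_0$ be points such that $w_l$ minimizes a risk with $\mathbb Ee^{i\theta}=r_le^{i\varphi_l}$ and $r_l\ge1-\varrho/4$. Suppose that $\varphi_0=0$, $\varphi_L=2\pi$, and consecutive real numbers $\varphi_l$ differ by at most 1. If $K^{-T}\le1/(2L)$, then
$$\sum_l\Lambda(w_l,w_{l+1})^2\ge cK^{-2},\qquad\max_l\Lambda(w_l,w_{l+1})^2\ge cK^{-2}L^{-1/j}.$$

*Proof.* Write $u_l$ for the first component of $w_l$. Both claims are immediate if some $|u_{l+1}-u_l|\ge1$. Otherwise let $t_l\in(-1,1)$ represent $u_{l+1}-u_l$ modulo $2\pi$. Then $\sum_lt_l\in2\pi\mathbb Z$.

Put $a_l=2u_l+\varphi_l$. The increment $a_{l+1}-a_l$ is represented by $2t_l+\varphi_{l+1}-\varphi_l\in(-\pi,\pi)$. These representatives sum to an element of $2\pi+4\pi\mathbb Z$. Hence $\sum_l|a_{l+1}-a_l|\ge2\pi$, and so
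$$\sum_l[a_{l+1}-a_l]\ge1.$$

We have $\chi(r_le^{ia_l})=1$. So the $v$-component of $w_l$ is $V(a_l)$ with block $0$ multiplied by $r_l\ge1/2$. Consequently
$$\Lambda(w_l,w_{l+1})\ge\tfrac12\|V(a_l)-V(a_{l+1})\|.$$
Increments smaller than $K^{-T}$ contribute at most $1/2$ to $\sum_l[a_{l+1}-a_l]$. Applying Lemma 8 to the others, and using $[a]^{1/j}\ge[a]$, gives the first claim. Some increment is at least $1/L$, and Lemma 8 gives the second. ∎

*Proof of Theorem 2.* Let $L_0=\lceil C_1/\sigma\rceil$. Choose the absolute constant $C_1$ so that $2\pi/L_0\le\sigma$ and $\cos(\pi/L_0)\ge1-\varrho/4$. Put $L=nL_0\le Cn^2$. Use $\mathcal P(1,1,T)$, with $T=O(\log n)$ large enough that $K^{-T}\le1/(2L)$ for every $\sigma\ge1/n$.

Let $z^k=(2\pi k/L_0,0)$. For $l=kn+i$ with $0\le k<L_0$ and $0\le i\le n$, define
$$\rho_l=(1-i/n)\,\delta_{z^k}+(i/n)\,\delta_{z^{k+1}}.$$
By (5), $F^*_{\rho_l}\le\frac12\sin^2(\pi/L_0)\le\sigma^2$.

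Couple the samples $S_l\sim\rho_l^n$ using independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. The $t$-th entry of $S_l$ is $z^{k+1}$ if $U_t\le i/n$, and $z^k$ otherwise. Then $S_L=S_0$. Consecutive samples differ in a $\mathrm{Binomial}(n,1/n)$ number of entries, and this number has second moment at most 2. By (4) and Minkowski's inequality,
$$\mathbb E\,\Lambda(A(S_l),A(S_{l+1}))^2\le C\beta(A)^2.$$

Let $\mathrm{err}_l$ be the error on $(S_l,\rho_l)$. By Lemma 1 there is $w_l\in\mathcal M_{\rho_l}\cup\mathcal M_{S_l}$ with $\|w_l-A(S_l)\|^2\le C\,\mathrm{err}_l$. We may take $w_L=w_0$.

Each $w_l$ minimizes the risk of a distribution on $\{z^k,z^{k+1}\}$, and this distribution is a point mass when $n$ divides $l$. So Lemma 11 applies to every realization. Taking expectations,
$$c\le\sum_l\mathbb E\,\Lambda(w_l,w_{l+1})^2\le CL\Big(\beta(A)^2+\max_l\mathbb E\,\mathrm{err}_l\Big).$$
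Since $L\le Cn/\sigma$, the theorem follows. ∎

### B.4 Proofs of Subsection 3.2

In this subsection constants may depend on $\mu,\gamma,M$. We take $n$ large and $\sigma\in[1/n,1]$.

**Lemma 12.** For $0<\Delta\le C$ there is a randomized map $\mathrm{Ref}_\Delta(w_0;S)$ with the following properties.

(i) Its output is always within $C\sqrt\Delta$ of $w_0$.

(ii) For fixed $w_0$, changing one example changes the output by at most $C(\Delta+\sigma^2)\log^2n/n$ in mean squared norm.

(iii) If $F^*\le\sigma^2$ and $F(w_0)-F^*\le\Delta$, its excess risk is at most $C\sigma^2\log n/n$ with probability at least $1-n^{-4}$.

*Proof.* Let
$$\Delta_k=\Delta\Big(1-\frac\mu{2\gamma}\Big)^k,\qquad n_k=\Big\lceil C\Big(1+\frac{\sigma^2}{\Delta_k}\Big)\log n\Big\rceil.$$
Permute the sample at random. At step $k$, estimate $\nabla F(w_k)$ by Lemma 4 from the next $n_k$ examples. Project the estimate onto the ball of radius $\sqrt{2\gamma\Delta_k}$, call the result $g_k$, and set $w_{k+1}=w_k-g_k/\gamma$. Stop at the first index $k_*$ for which too few examples remain, and output $w_{k_*}$.

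Since $\sigma\ge1/n$, we have $k_*\le C\log n$. The inequality $n<\sum_{k\le k_*}n_k$ then gives $\Delta_{k_*}\le C\sigma^2\log n/n$.

On every sample, the path from step $k$ onward has length at most $C\sqrt{\Delta_k}$. This proves (i).

A changed example falls in batch $k$ with probability $n_k/n$, and in that case the two runs share $w_k$. So the mean squared change is at most $C\sum_{k<k_*}n_k\Delta_k/n$. This proves (ii).

For (iii), suppose $F(w_k)-F^*\le\Delta_k$. By Lemma 1 and nonnegativity,
$$\|\nabla F(w_k)\|^2\le2\gamma\Delta_k,\qquad\mathbb E_z\|\nabla f(w_k;z)\|^2\le2\gamma(\sigma^2+\Delta_k).$$
The first bound shows that the projection cannot increase the estimation error. Lemma 4 therefore gives $\|g_k-\nabla F(w_k)\|^2\le\mu\Delta_k$ with probability at least $1-n^{-5}$. On this event, smoothness and the PL inequality give
$$F(w_{k+1})-F^*\le F(w_k)-F^*-\frac{\|\nabla F(w_k)\|^2}{2\gamma}+\frac{\|g_k-\nabla F(w_k)\|^2}{2\gamma}\le\Delta_{k+1}.$$
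Induction and a union bound finish the proof. ∎

**Lemma 13.** Let $r_0=M/\mu$. On closed sets $E\subset\mathbb R^d$ with $\mathrm{dist}(0,E)\le r_0$, there is a random selection $\mathrm{Sel}(E)\in E$, of norm at most $2r_0$, such that
$$\mathbb E\|\mathrm{Sel}(E)-\mathrm{Sel}(E')\|^2\le Cd\cdot d_H(E,E').$$

*Proof.* Fix a $1/4$-net $\mathcal Q$ inside the unit ball, with $|\mathcal Q|\le9^d$. Put $r_k=2^{-k}r_0$ and $p_0=0$. At stage $k$, draw a uniformly random ordering of $\mathcal Q$ and a uniform threshold $t\in[r_k/4,r_k/2]$. Let $p_{k+1}$ be the first point of $p_k+r_k\mathcal Q$ within distance $t$ of $E$.

By induction $\mathrm{dist}(p_k,E)\le r_k$, so some candidate is within $r_k/4$ of $E$. The limit $\mathrm{Sel}(E)$ of the points $p_k$ lies in $E$ and within $2r_k$ of $p_k$.

Let $\delta=d_H(E,E')$, and suppose the two runs share $p_k$. Let $\mathsf n(t)$ count the candidates within distance $t$ of $E$. For $t\ge r_k/4+\delta$, the runs disagree at stage $k$ with probability at most
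$$1-\frac{\mathsf n(t-\delta)}{\mathsf n(t+\delta)}\le\log\mathsf n(t+\delta)-\log\mathsf n(t-\delta).$$
The integral of the right side over such $t$ is at most $2\delta\log|\mathcal Q|$. So the first disagreement occurs at stage $k$ with probability at most $Cd\delta/r_k$. When it does, the outputs differ by at most $4r_k$. Summing over $k$ proves the bound. ∎

By Lemma 1, every $\mathcal M_\rho$ is in the domain of $\mathrm{Sel}$.

**Lemma 14.** If $F_\rho^*\le\sigma^2$, then $d_H(\mathcal M_z,\mathcal M_\rho)\le C_2\sigma$ with probability at least $0.95$ over $z\sim\rho$, where $C_2$ depends only on $\mu$ and $\gamma$.

*Proof.* Fix $w^*\in\mathcal M_\rho$. By Markov's inequality, $f(w^*;z)\le20\sigma^2$ with probability at least $0.95$. For such $z$, let $G_1,G_2$ be $F_\rho$ and $f(\cdot;z)$, in either order.

With $t=\mu/(2\gamma)$, the mixture $(1-t)G_1+tG_2$ is PL and has minimum at most $20\sigma^2$. At any minimizer $w$ of $G_1$,
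$$tG_2(w)-20\sigma^2\le\frac{t^2\|\nabla G_2(w)\|^2}{2\mu}\le\frac t2G_2(w).$$
Thus $G_2(w)\le40\sigma^2/t$. By Lemma 1, $w$ is within $C_2\sigma$ of $\arg\min G_2$. ∎

*Proof of Theorem 3.* It is enough to construct algorithms with values in $\mathbb R^d$ and bound the mean squared change of their outputs. Projection onto $\mathcal W$ then costs only constants, as in Remark 3. The excess risk is at most $M^2/(2\mu)$ on $\mathcal W$, so a failure probability of $n^{-3}$ is negligible in expectation.

*The case $d\sigma\ge1$.* Use $\mathrm{Ref}_\Delta(0;S)$ with $\Delta=M^2/(2\mu)$.

*The case $d\sigma<1$.* Split $S$ into a first part of size $n'=\lfloor n/2\rfloor$ and a second part $S_2$. Call two examples $z,z'$ *close* if $d_H(\mathcal M_z,\mathcal M_{z'})\le2C_2\sigma$. For $i\le n'$, let $\kappa_i$ be the fraction of the first part that is close to $z_i$. Define
$$\phi_i=\min\{1,(5\kappa_i-3)_+\},\qquad W=\frac1{n'}\sum_i\phi_i.$$
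If $W=0$, output $0$. Otherwise draw independent uniform pairs $(I,U)\in\{1,\dots,n'\}\times(0,1)$ until $U<\phi_I$, and output
$$\min\{1,2W\}\cdot X,\qquad X=\mathrm{Ref}_{C\sigma^2}\big(\mathrm{Sel}(\mathcal M_{z_I});S_2\big).$$
The three random procedures use independent seeds. We always have $\|X\|\le C$.

For accuracy, apply Lemma 14 and Hoeffding's inequality. With probability at least $1-e^{-cn}$, at least $90\%$ of the first part has $d_H(\mathcal M_{z_i},\mathcal M_\rho)\le C_2\sigma$. Then $W\ge0.9$, and every example of positive weight has $d_H(\mathcal M_{z_i},\mathcal M_\rho)\le3C_2\sigma$. The starting point therefore has excess risk at most $C\sigma^2$. It is independent of $S_2$, so Lemma 12(iii) applies.

For stability, a change in $S_2$ is covered by Lemma 12(ii). Suppose instead that an entry $i_0\le n'$ changes, and mark the new quantities with primes. Then $\sum_i|\phi_i-\phi_i'|\le6$. The factor $\min\{1,2W\}$ changes by $O(1/n)$, which contributes $O(n^{-2})$ to the mean square. This also handles the case where $W$ or $W'$ is zero.

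Otherwise, consider the first pair $(I,U)$ accepted by either run. Both runs accept it, and $I\ne i_0$, except with probability at most $7/(n'\max\{W,W'\})$. Outside this exceptional event, $X=X'$.

On the exceptional event, each selected example is close to more than $60\%$ of its own first part. So both are close to a common unchanged example, and their solution sets are within Hausdorff distance $4C_2\sigma$. Lemmas 13 and 12(i) bound the conditional mean of $\|X-X'\|^2$ by $Cd\sigma$. The total mean squared change is therefore at most
$$\frac C{n^2}+\min\{1,2W,2W'\}^2\,\frac{Cd\sigma}{n\max\{W,W'\}}\le\frac{Cd\sigma}n .$$

*The empirical gradient.* We use the second-moment argument of [4]. Let $S^{(i)}$ contain an independent example $z_i'$ in place of $z_i$, and put
$$h_i=\mathbb E_{z_i'}\big[\nabla f(A(S^{(i)});z_i)-\nabla F(A(S^{(i)}))\big].$$
By stability, $\frac1n\sum_ih_i$ is within $2\beta$ of $\nabla F_S(A(S))-\nabla F(A(S))$ in $L^2$.

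Let $\mathbb E_i$ denote the average over $z_i$. Since $\mathbb E_ih_i=0$, for $i\ne k$ we have
$$\mathbb E\langle h_i,h_k\rangle=\mathbb E\langle h_i-\mathbb E_kh_i,\ h_k-\mathbb E_ih_k\rangle\le4\beta^2.$$
Also $\mathbb E\|h_i\|^2\le2\gamma\,\mathbb EF(A(S))\le C\sigma^2$. Hence
$$\mathbb E\|\nabla F_S(A(S))-\nabla F(A(S))\|^2\le C(\beta^2+\sigma^2/n).$$
The excess risk bound and Lemma 1 control $\mathbb E\|\nabla F(A(S))\|^2$, which completes the proof. ∎

## C Proofs of ERM

*Proof of Theorem 4.* Take $j=\lceil1/\eta\rceil$. Use the loop $\rho_0,\dots,\rho_L$ from the proof of Theorem 2 with $\sigma=1$, so that $L=O(n)$. Work in $\mathcal P(1,j,T)$, with $T=O(\log n)$ chosen so that $K^{-T}\le1/(2L)$.

For $l=kn+i$, let $S_l$ have its first $i$ entries equal to $z^{k+1}$ and the rest equal to $z^k$. Consecutive samples are neighbors, and $S_L=S_0$.

Let $w_l$ be a nearest point of $\mathcal M_{S_l}$ to $A(S_l)$, with $w_L=w_0$. By (4) and Lemma 1,
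$$\mathbb E_A\,\Lambda(w_l,w_{l+1})^2\le C\Big(\beta(A)^2+\sup_S\mathbb E_A\|\nabla F_S(A(S))\|^2\Big).$$
The first claim of Lemma 11 gives the randomized bound. The second gives the deterministic bound.

For the converse, output $\mathrm{Sel}(\mathcal M_S)$. If $S,S'$ are neighbors and $w\in\mathcal M_S$, then $\|\nabla F_{S'}(w)\|\le2M/n$. By Lemma 1 and symmetry, $d_H(\mathcal M_S,\mathcal M_{S'})\le2M/(\mu n)$. Lemma 13 and smoothness give $\beta^2\lesssim d/n$. ∎

## D Proofs of PGD

*Proof of Corollary 1.* By (5), $F_S(0)-F_S^*\le1$. By (2), every point with $F_S-F_S^*\le1$ satisfies
$$\|v\|\le\sqrt2+(1-\lambda^2)^{-1/2}<3,\qquad\|\xi\|\le1+\sqrt2<3.$$
An unprojected step of size $1/\gamma$ does not increase $F_S$, so the projection is never active. Smoothness and the PL inequality then give
$$\|\nabla F_S(w_t)\|^2\le2\gamma(1-\mu/\gamma)^t$$
for every $S$. For $t\ge C_\eta\log n$ this is at most $c_\eta n^{-\eta}/2$, and Theorem 4 gives the claim. ∎
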